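# A short proof of the local convergence of least-change secant methods for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes, Martínez and Pérez proved a local convergence theorem for Least-Change Secant-Update methods applied to $\min\{x,F(x)\}=0$. Under BD-regularity and two assumptions on the updates, the convergence is linear, and under a Dennis–Moré–Walker condition it is superlinear. A short, self-contained proof is given, based on one error identity and one Lyapunov function. It yields q-linear convergence in any prescribed norm and does not use the Lipschitz assumption on $F'$. The same proof applies to the Fischer reformulation under a stronger nonsingularity assumption than the published one. An example shows that the published assumption for that reformulation is insufficient.

*Keywords:* Nonlinear complementarity problems; Least-change secant updates; Superlinear convergence; Lyapunov functions

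## 1. Introduction

Consider a continuously differentiable map $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$. The nonlinear complementarity problem (NCP) asks for $x\geqslant0$ with $F(x)\geqslant0$ and $\langle x,F(x)\rangle=0$. Its solutions are the zeros of the Min function $G$, and also of the Fischer function $\Phi$, whose components are

$$G_i(x)=\min\{x_i,f_i(x)\},\qquad \Phi_i(x)=\sqrt{x_i^2+f_i(x)^2}-x_i-f_i(x). \tag{1}$$

Quasi-Newton methods for the NCP go back to Josephy [8]. Sun and Han [13] proved superlinear convergence of a quasi-Newton method for $G(x)=0$. Lopes, Martínez and Pérez [11] treated a whole family of Least-Change Secant-Update (LCSU) methods, and Arenas, Martínez and Pérez [1] continued this work with other reformulations.

The main result of [11] is its Theorem 2.6. It is reached through nine preliminary statements, four of whose proofs are referred to Martínez [12]. The route is the classical one of [2,4,5,12]:

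- bounded deterioration and an induction give linear convergence;
- a second argument shows that the changes in the matrices tend to zero;
- a Dennis–Moré theorem, which needs a lower bound on the residual, gives superlinear convergence.

In this work we shorten that route in two ways. First, we multiply the *new* error by a generalized Jacobian at the solution. The resulting identity gives both rates of convergence, and no residual has to be estimated. Second, we add the squared error of the matrix to a multiple of the error of the point. This sum decreases at each iteration by at least the squared change in the matrix. That one inequality keeps the iteration near the solution and makes the changes tend to zero.

The ingredients have precedents. The Pythagorean identity is the usual tool of least-change theory [5,12]. Working with the smooth pieces active at the solution is the approach of Kojima and Shindo [9]. Viewing a step as a perturbation of the problem linearized at the solution is familiar for generalized equations [6,8]. Absorbing a summable error into a Lyapunov function is a standard device, and potential functions for the matrices appear in Byrd and Nocedal [3] and in Lin, Ye and Zhang [10]. Our contribution is the short proof obtained by combining these ideas, which we have not found in the literature. It invokes no result from the works cited.

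Section 2 contains the complete proof for $G$. Section 3 transfers it to $\Phi$, and Section 4 explains why the nonsingularity assumption of [11] must be changed in that case. Section 5 has some closing remarks.

Throughout, $|\cdot|$ is an arbitrary fixed norm on $\mathbb R^n$ or the operator norm it induces, and $\|\cdot\|$ is a fixed norm on $\mathbb R^{n\times n}$ that comes from a scalar product. For the solution $x^*$ under consideration we write

$$J=F'(x^*),\qquad R(x)=F(x)-F(x^*)-J(x-x^*)=o(|x-x^*|). \tag{2}$$

## 2. Local convergence for $G(x)=0$

### 2.1. The algorithm

We call a diagonal matrix $D$ with entries in $\{0,1\}$ *admissible at $x$* if

$$G(x)=(I-D)x+DF(x). \tag{3}$$

Thus $D_{ii}=0$ if $x_i<f_i(x)$, $D_{ii}=1$ if $x_i>f_i(x)$, and both values are allowed in a tie.

For each pair $x\ne y$, we are given an affine (possibly linear) subspace $V(x,y)$ of $\mathbb R^{n\times n}$ and a scalar product with norm $\|\cdot\|_{xy}$. Let $P_{xy}$ be the corresponding orthogonal projection onto $V(x,y)$. In this notation, the method of [11] is the following.

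**Algorithm 2.1.** Start from $x^0$ and $A_0$. For $k=0,1,\dots$, stop if $G(x^k)=0$. Otherwise choose any $D_k$ admissible at $x^k$ and set

$$B_k=I-D_k+D_kA_k,\qquad s^k=-B_k^{-1}G(x^k),\qquad x^{k+1}=x^k+s^k,\qquad A_{k+1}=P_{x^kx^{k+1}}(A_k). \tag{4}$$

### 2.2. Local assumptions and one-step estimates

The assumptions are those of [11], with the same labels. Put $\sigma(x,y)=\max\{|x-x^*|,|y-x^*|\}$.

**(A1)** $G(x^*)=0$.

**(A2)** For some $\gamma>0$, $|F'(x)-J|\leqslant\gamma|x-x^*|$ near $x^*$.

**(A3)** (BD-regularity.) $I-D+DJ$ is nonsingular for every $D$ admissible at $x^*$.

**(A4)** For some $\alpha_1>0$, every $V(x,y)$ contains a matrix $\bar A$ with $\|\bar A-J\|\leqslant\alpha_1\sigma(x,y)$.

**(A5)** For some $\alpha_2>0$ and all $x\neq y$, each of the norms $\|\cdot\|$ and $\|\cdot\|_{xy}$ is at most $1+\alpha_2\sigma(x,y)$ times the other.

Changing the norm $|\cdot|$ only changes the constants. Assumption (A2) is not needed for the main theorem.

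The first lemma describes the new point.

**Lemma 2.1.** *Assume* (A1) *and* (A3). *There are a neighborhood $U$ of $x^*$, a number $\theta>0$ and a function $\omega(x)=o(|x-x^*|)$ with the following property. If $x\in U$, $\theta|A-J|<1$ and $D$ is admissible at $x$, then $B=I-D+DA$ is nonsingular, and $s=-B^{-1}G(x)$ satisfies*

$$|x+s-x^*|\leqslant\theta\,|(A-J)s|+\omega(x). \tag{5}$$

**Proof.** Choose $U$ so that every strict inequality between $x_i^*$ and $f_i(x^*)$ persists on $U$. Then a matrix $D$ admissible at $x\in U$ is also admissible at $x^*$, so $M=I-D+DJ$ is nonsingular. Let $\theta>0$ bound the finitely many norms $|M^{-1}D|$. We have

$$B=M+D(A-J),\qquad G(x)=M(x-x^*)+DR(x),$$

where the second equality is (3) at $x$ minus (3) at $x^*$. The first shows that $B$ is nonsingular, because $|M^{-1}D(A-J)|<1$. Substituting both into $G(x)+Bs=0$ gives

$$M(x+s-x^*)=-D\big[(A-J)s+R(x)\big]. \tag{6}$$

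Hence (5) holds with $\omega(x)=\theta|R(x)|$. □

The second lemma describes the new matrix.

**Lemma 2.2.** *Assume* (A4) *and* (A5). *There is $c>0$ such that, if $x\ne y$, $\sigma(x,y)\leqslant1$ and $\|A-J\|\leqslant1$, then $A_+=P_{xy}(A)$ satisfies*

$$\|A_+-J\|^2+\|A_+-A\|^2\leqslant\|A-J\|^2+c\,\sigma(x,y). \tag{7}$$

**Proof.** Write $\sigma=\sigma(x,y)$, $d=\|A-J\|$ and $w=1+\alpha_2\sigma$, and take $\bar A$ from (A4). By (A5) and the Pythagorean identity in the norm $\|\cdot\|_{xy}$,

$$\|A_+-\bar A\|^2+\|A_+-A\|^2\leqslant w^2\|A-\bar A\|_{xy}^2\leqslant w^4(d+\alpha_1\sigma)^2 .$$

By the triangle inequality, replacing $\bar A$ by $J$ increases the square root of the left side by at most $\alpha_1\sigma$. So the left side of (7) is at most

$$\big[w^2(d+\alpha_1\sigma)+\alpha_1\sigma\big]^2 .$$

This is a polynomial in $(d,\sigma)$ that equals $d^2$ when $\sigma=0$. On $[0,1]^2$ it is therefore at most $d^2+c\sigma$ for some $c>0$. □

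### 2.3. Convergence of the LCSU family

With $|\cdot|=\|\cdot\|_\infty$, the next result contains Theorem 2.6 of [11].

**Theorem 2.1.** *Assume* (A1) *and* (A3)–(A5), *and let $r\in(0,1)$. There are $\varepsilon,\delta>0$ such that, if $|x^0-x^*|\leqslant\varepsilon$ and $\|A_0-J\|\leqslant\delta$, then Algorithm 2.1 is well defined and*

$$|x^{k+1}-x^*|\leqslant r|x^k-x^*|\ \text{ at every iteration},\qquad \sum_k\|A_{k+1}-A_k\|^2<\infty .$$

*The algorithm either stops at $x^*$ or generates an infinite sequence converging to $x^*$. In the latter case the convergence is q-superlinear if*

$$\lim_{k\to\infty}\frac{|(A_{k+1}-J)s^k|}{|s^k|}=0. \tag{8}$$

**Proof.** Define

$$\Psi(x,A)=\|A-J\|^2+\frac{c}{1-r}\,|x-x^*| .$$

The sets $\{\Psi\leqslant\rho\}$ shrink to $(x^*,J)$ as $\rho\downarrow0$. Fix $\rho>0$ so that $\Psi(x,A)\leqslant\rho$ and $x\neq x^*$ imply

$$x\in U,\quad |x-x^*|\leqslant1,\quad\|A-J\|\leqslant1,\quad\theta|A-J|\leqslant\frac r3,\quad\omega(x)\leqslant\frac r3|x-x^*| .$$

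Write $e_k=|x^k-x^*|$ and $\Psi_k=\Psi(x^k,A_k)$, and choose $\varepsilon,\delta$ so that $\Psi_0\leqslant\rho$.

Suppose that $\Psi_k\leqslant\rho$ and $e_k>0$. By Lemma 2.1, $B_k$ is nonsingular. Since $|s^k|\leqslant e_{k+1}+e_k$, (5) gives

$$e_{k+1}\leqslant\frac r3(e_{k+1}+2e_k),\qquad\text{so}\qquad e_{k+1}\leqslant\frac{2r}{3-r}\,e_k\leqslant re_k .$$

In particular $x^{k+1}\ne x^k$, so the algorithm does not stop at $x^k$ and $A_{k+1}$ is defined. Also $\sigma(x^k,x^{k+1})=e_k$. Adding $\frac c{1-r}e_{k+1}\leqslant\frac{cr}{1-r}e_k$ to (7), we obtain

$$\Psi_{k+1}+\|A_{k+1}-A_k\|^2\leqslant\Psi_k. \tag{9}$$

Thus $\Psi_{k+1}\leqslant\rho$, and the argument repeats unless $x^{k+1}=x^*$. Summing (9) gives $\sum_k\|A_{k+1}-A_k\|^2\leqslant\Psi_0$.

Finally, in (5) write $A_k-J=(A_k-A_{k+1})+(A_{k+1}-J)$ and use $|s^k|\leqslant2e_k$:

$$\frac{e_{k+1}}{e_k}\leqslant2\theta\,|A_{k+1}-A_k|+2\theta\,\frac{|(A_{k+1}-J)s^k|}{|s^k|}+\frac{\omega(x^k)}{e_k}. \tag{10}$$

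The first and third terms on the right tend to zero, and so does the second under (8). □

This completes the proof of the main theorem. For updates that satisfy the secant equation, (10) also gives an explicit rate. For Broyden's method on smooth equations, a rate of this form is proved in [10].

**Corollary 2.1.** *In Theorem 2.1, suppose that the sequence is infinite and that $A_{k+1}s^k=F(x^{k+1})-F(x^k)$ for all $k$. Then* (8) *holds. If* (A2) *also holds, there is $\kappa>0$ such that*

$$|x^k-x^*|\leqslant(\kappa/k)^{k/2}\,|x^0-x^*|,\qquad k\geqslant1 .$$

**Proof.** We have $(A_{k+1}-J)s^k=R(x^{k+1})-R(x^k)=o(e_k)$ and $|s^k|\geqslant(1-r)e_k$, which gives (8).

Under (A2), $R(x)$ and $\omega(x)$ are $O(|x-x^*|^2)$. Then (10) yields $e_{k+1}/e_k=O(\|A_{k+1}-A_k\|+e_k)$, so the ratios $e_{k+1}/e_k$ are square summable. Let $\kappa$ bound the sum of their squares, and apply the arithmetic–geometric mean inequality to the first $k$ squares. □

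## 3. Local convergence for $\Phi(x)=0$

Only Lemma 2.1 depends on the reformulation. We call a pair $(L,D)$ of diagonal matrices *admissible at $x$* if each $v_i=(L_{ii}+1,D_{ii}+1)$ is a Euclidean unit vector and

$$\Phi(x)=Lx+DF(x). \tag{11}$$

With $u_i(x)=(x_i,f_i(x))$, equation (11) says that $\langle v_i,u_i(x)\rangle=\|u_i(x)\|_2$. Thus $v_i=u_i(x)/\|u_i(x)\|_2$ if $u_i(x)\ne0$, and $v_i$ is an arbitrary unit vector otherwise.

**Algorithm 3.1.** Proceed as in Algorithm 2.1, with $\Phi$ in place of $G$ and $B_k=L_k+D_kA_k$, where $(L_k,D_k)$ is any pair admissible at $x^k$.

This includes the choices of $B_k$ in [11, Eq. (29)]. We replace (A3) by the following assumption.

**(H3′)** $L+DJ$ is nonsingular for every pair $(L,D)$ admissible at $x^*$.

These are the matrices commonly used to enclose the generalized Jacobian of $\Phi$; see [7].

**Theorem 3.1.** *Under* (A1), (H3′), (A4) *and* (A5), *the conclusions of Theorem 2.1 hold for Algorithm 3.1.*

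**Proof.** It suffices to prove Lemma 2.1 with $\Phi$ in place of $G$ and $B=L+DA$. Put $M=L+DJ$.

All admissible pairs lie in one compact set. By (11), a limit of pairs admissible at points tending to $x^*$ is admissible at $x^*$. So (H3′) gives a neighborhood of $x^*$ on which all the matrices $M$ are nonsingular, with uniformly bounded inverses. Let $\theta>0$ bound $|M^{-1}D|$ there. We have

$$B=M+D(A-J),\qquad\Phi(x)=M(x-x^*)+DR(x)+h,\qquad h=Lx^*+DF(x^*).$$

Since $\Phi(x^*)=0$, we have $h_i=\langle v_i,u_i(x^*)\rangle-\|u_i(x^*)\|_2$. This vanishes if $u_i(x^*)=0$. Otherwise, for $x$ near $x^*$,

$$h_i=-\frac{\|u_i(x^*)\|_2}{2}\left\|\frac{u_i(x)}{\|u_i(x)\|_2}-\frac{u_i(x^*)}{\|u_i(x^*)\|_2}\right\|_2^2=O(|x-x^*|^2).$$

As before, $B$ is nonsingular when $\theta|A-J|<1$, and (6) holds with $-h$ added to its right side. Hence (5) holds with $\omega(x)=\theta|R(x)|+C|x-x^*|^2$ for a suitable constant $C$. □

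## 4. The nonsingularity assumption for $\Phi$

Section 3 of [11] states the convergence results for $\Phi$ under (A1), (A2), (A4), (A5) and an assumption (H3) that is weaker than (H3′). The proofs are referred to a thesis, which we have not consulted; what follows concerns the statement printed in [11].

Call $i$ *degenerate* if $u_i(x^*)=0$. Assumption (H3) requires nonsingularity only on a subset $Z_*$ of the matrices in (H3′). This subset is obtained by taking a vector $z$ with $z_i\neq0$ at all degenerate indices and setting, at those indices,

$$v_i=\frac{(z_i,(Jz)_i)}{\|(z_i,(Jz)_i)\|_2}.$$

The two assumptions coincide when no index is degenerate. In general, (H3) does not even ensure that the first iteration is defined.

**Example 4.1.** Let

$$F(x)=\big(x_1-1,\ (x_1-1)^2-x_2\big),\qquad x^*=(1,0),\qquad J=\operatorname{diag}(1,-1).$$

Assumptions (A1) and (A2) hold, and only the second index is degenerate. Every permitted $z$ gives $v_2=\pm(1,-1)/\sqrt2$, so

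$$Z_*=\big\{\operatorname{diag}(-1,\sqrt2),\ \operatorname{diag}(-1,-\sqrt2)\big\}$$

and (H3) holds. Assumptions (A4) and (A5) hold with the Frobenius norm for $V(x,y)=\mathbb R^{2\times2}$. They also hold for Broyden's choice $V(x,y)=\{A:A(y-x)=F(y)-F(x)\}$, with $\bar A=F'((x+y)/2)$.

Take $A_0=J$ and $x^0=(1+t,\,t^2/2)$ with $t\ne0$ arbitrarily small. Then $x_2^0=f_2(x^0)>0$, so the second row of $B_0$ is

$$\Big(\tfrac1{\sqrt2}-1\Big)\big[(0,1)+(0,-1)\big]=(0,0).$$

But $\Phi_2(x^0)=(\sqrt2-2)t^2/2\ne0$. Hence $B_0s=-\Phi(x^0)$ has no solution.

The statement for $\Phi$ therefore cannot be proved under (H3) as printed. The theorem for $G$ is unaffected. It applies to this example, where the matrices in (A3) are $\operatorname{diag}(1,\pm1)$.

## 5. Final remarks

The proof of Theorem 2.1 rests on two formulas. Identity (6) takes the place of the separate linear estimate, the lower bound on the residual and the Dennis–Moré theorem. Inequality (9) takes the place of the accumulation of deterioration terms along the iteration and the separate proof that $A_{k+1}-A_k\to0$.

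Neither formula relies on the infinity norm, which is why q-linear convergence holds in any prescribed norm, with $\varepsilon$ and $\delta$ depending on that norm. The theorem uses only the differentiability of $F$ at $x^*$. A condition such as (A2) remains the natural way to verify (A4) for a particular update.

We have not determined the weakest nonsingularity assumption for the Fischer reformulation. Theorem 3.1 shows that (H3′) is sufficient, and Example 4.1 shows that (H3) is not.
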